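# Sharp Higher-Order Bounds on the Multi-class Bayes Error with Finite-Sample Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on the Bayes error rate (BER) allow a classification problem to be assessed before a classifier is trained. Yasaei Sekeh, Oselio and Hero bound the multi-class BER by a generalized Henze–Penrose (GHP) integral, which they estimate from the edges of one minimal spanning tree (MST). Their upper and lower bounds can differ by a factor of two, however large the sample. We replace edges by blocks of $k$ points and reduce this factor to
$$1+\frac{c_m+o(1)}{\sqrt{k\ln k}},$$
uniformly in the number of classes $m$. The new bounds are still learned from one MST, and the upper bound yields a finite-sample confidence bound for every distribution. The factor is optimal, including its constant, among block statistics that remain valid when the posteriors in a block differ. We have $c_2=0.5603\ldots$, twice Bernstein's constant, and $c_m$ is constant for all large $m$. Bounds given by the error of a classifier cannot improve on order $1/\sqrt k$.

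**Index Terms:** Bayes error rate, multi-class classification, Henze–Penrose integral, minimal spanning tree, entire functions of exponential type.

## I. Introduction

The smallest achievable error of a classification problem is a useful reference when choosing features and models. It depends on an unknown distribution, so one looks for bounds on it that are tight and can be learned reliably from data.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$. The feature $X$ lies in $\mathbb R^d$, or in any separable metric space, and the label $Y$ lies in $[m]=\{1,\dots,m\}$. Write $\eta_a(x)=\mathbb P(Y=a\mid X=x)$ for the posterior and $\max v$ for the largest coordinate of a vector $v$. The BER is
$$\epsilon^m=\mathbb E\,r(\eta(X)),\qquad r(\eta)=1-\max\eta .$$

The main theorem of [1] bounds $\epsilon^m$ in terms of the probability that two labels drawn at the same feature disagree. It is natural to try $k$ labels. However, a sample supplies labels at different features, and the posteriors at those features may be unrelated. A formula designed for identically distributed labels can then fall below the BER. This paper determines how tight a $k$-label bound can be if it must never fail in this way.

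### A. Related Work

Berisha et al. [2] bounded the binary BER using the Friedman–Rafsky MST statistic, whose limit was found by Henze and Penrose [3]. The multi-class version is due to [1]. Its population inequality coincides with the Cover–Hart inequality [4]. For two classes, Devroye [5] showed that the limiting $k$-nearest neighbor error is at most $1+(0.3399\ldots+o(1))/\sqrt k$ times the BER. This is the closest predecessor of our multiplicative bound.

Arbitrarily tight binary population bounds appear in [6], and polynomial expansions are estimated from neighboring labels in [7]. Noshad, Xu and Hero [8] estimate the multi-class BER itself, assuming smooth densities bounded away from zero. Without assumptions, no uniform estimation rate is possible [9].

Logarithmic gains from unbiased estimation of an approximation to a nonsmooth function go back to Lepski, Nemirovski and Spokoiny [10]. Cai and Low [11] found Bernstein's constant in such a problem. Localization with a pilot sample is used, for example, in [12]. For repeated binary labels with a common success probability, resolutions of the form $(k\log n)^{-1/2}$ appear in [13]–[15]. The intervals of [15] hold for every mixing law, but require identically distributed labels within each group. Approximation by polynomials with nonnegative Bernstein coefficients, begun by Lorentz, is discussed in [16].

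We use the approximation and pilot ideas of [10]–[12], the Chebyshev approximation of the OR function [17], and Bernstein's passage from polynomials to entire functions (see [18]).

### B. Contribution

We construct $k$-label bounds whose factor tends to one faster than that of any classifier-based bound, uniformly in $m$. Their validity does not require the labels in a block to have similar distributions. We prove a converse with the same leading constant, and we identify the exact cost of limiting the variance. We then show how to learn the bounds without density or smoothness assumptions.

### C. Organization of the Paper

Section II introduces higher-order GHP integrals and the constants $c_m$. Section III reviews earlier bounds and states the new ones. Section IV treats estimation, and Section V concludes. The main proofs are in the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $I\{\cdot\}$ is an indicator. The letter $C$ denotes absolute constants, and $C_\theta$ denotes constants depending only on $\theta$.

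## II. The GHP Integral and Generalizations

### A. GHP Integrals of Order $k$

For $a=(a_1,\dots,a_k)\in[m]^k$, define
$$\delta^m_a=\mathbb E\prod_{j=1}^k\eta_{a_j}(X).$$
If the classes have priors $p_i$ and densities $f_i$, this equals $\int\prod_jp_{a_j}f_{a_j}\big/(\sum_ip_if_i)^{k-1}$. For $k=2$ it is the quantity $\delta^m_{ij}$ of [1].

A *kernel of order $k$* is a function $h:[m]^k\to\mathbb R$. For independent labels with laws $\eta^1,\dots,\eta^k$, put
$$H(\eta^1,\dots,\eta^k)=\mathbb E\,h(Y_1,\dots,Y_k),\qquad \bar\eta=\frac1k\sum_i\eta^i,\qquad \bar r=\frac1k\sum_ir(\eta^i).$$
Abbreviate $H(\eta,\dots,\eta)$ to $H(\eta)$. The GHP functional of $h$ is
$$U(h)=\sum_{a\in[m]^k}h(a)\,\delta^m_a=\mathbb E\,H(\eta(X)).$$

### B. Safe Kernels

Call $h$ *safe* if
$$H(\eta^1,\dots,\eta^k)\ge\bar r\qquad\text{for all }\eta^1,\dots,\eta^k .$$
Thus, whichever $k$ features are grouped together, the conditional mean of a safe kernel is at least their average Bayes error. Taking point masses shows that safe kernels are nonnegative.

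The *excess* $\rho(h)$ is the least $\rho\in[0,\infty]$ with $H(\eta)\le(1+\rho)r(\eta)$ for all $\eta$. A safe kernel gives
$$\frac{U(h)}{1+\rho(h)}\le\epsilon^m\le U(h).$$
Constant posteriors show that this factor cannot be reduced for the given kernel. Let $\rho^*_{k,m}$ be the infimum of $\rho(h)$ over safe kernels of order $k$.

### C. The Constants

The *spectrum* of a function is the support of its distributional Fourier transform, normalized so that $e^{i\langle\xi,x\rangle}$ has spectrum $\{\xi\}$. Let $\mathcal F_s(b)$ consist of the continuous $F:\mathbb R^s\to\mathbb R$ with spectrum in the closed unit ball such that, for all $x$ and $t$,
$$F(x+t\mathbf 1)=F(x)+t,\qquad \max x-b\le F(x)\le\max x .$$
Define
$$b_s=\inf\{b:\mathcal F_s(b)\neq\emptyset\},\qquad c_m=\max_{2\le s\le m}\frac{\sqrt s}{s-1}\,b_s .$$
The index $s$ will be the number of classes that nearly tie for the largest posterior.

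Bernstein's constant $\beta_*=0.28016\ldots$ is the least uniform error in approximating $|u|$ on $\mathbb R$ by entire functions of exponential type at most one [18], [19].

**Proposition 1.** *We have $b_s\le Cs^{1/3}$ and $c_2=2\beta_*$. There is an $m_0$ such that $c_m=c_{m_0}$ for all $m\ge m_0$.*

The proof is in Appendix A.

## III. Bounds on the Bayes Error Rate

### A. GHP Bound

With $U_2=2\sum_{i<j}\delta^m_{ij}$, Theorem 1 of [1] states that
$$\frac{m-1}{m}\left[1-\Big(1-\frac{m}{m-1}U_2\Big)^{1/2}\right]\le\epsilon^m\le U_2. \tag{1}$$
The corresponding kernel $I\{y_1\ne y_2\}$ is safe, since $\langle\eta^1,\eta^2\rangle\le\max\eta^i$ for $i=1,2$. Its excess is one. The ratio of the two bounds in (1) tends to two as $U_2\to0$.

### B. Classifier Bounds

Suppose that $H(\eta)$ is the error, on a fresh label, of a possibly randomized rule trained on at most $k$ labels. Leave-one-out errors are safe kernels of this kind. Every such kernel satisfies
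$$\rho(h)\ge\frac1{8\sqrt k}. \tag{2}$$
To see this, take the posteriors $(\frac12\pm t,\frac12\mp t,0,\dots,0)$ with $t=1/(4\sqrt k)$. The two training distributions have Kullback–Leibler divergence at most $16kt^2=1$. By Pinsker's inequality, under one of them the rule misses the best class with probability at least $1/8$. Each miss costs at least $2t$, while $r\le1/2$. This gives (2).

### C. Proposed Bounds

**Theorem 1.** *Fix $\theta\in(0,1)$. There are $k_0$ and $C_\theta$, depending only on $\theta$, with the following property. For all $k\ge k_0$ and $m\ge2$ there is a symmetric safe kernel $h_k:[m]^k\to[0,2]$ such that every distribution of $(X,Y)$ satisfies*
$$\frac{U(h_k)}{1+\rho_k}\le\epsilon^m\le U(h_k),\qquad \rho_k=\frac{c_m+C_\theta(\ln k)^{-1/40}}{\sqrt{\theta k\ln k}}. \tag{3}$$
*More precisely, for independent labels with arbitrary laws $\eta^1,\dots,\eta^k$,*
$$\bar r\le H_k(\eta^1,\dots,\eta^k)\le\bar r+2\big(r(\bar\eta)-\bar r\big)+\rho_k\,r(\bar\eta), \tag{4}$$
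$$\operatorname{Var}h_k(Y_1,\dots,Y_k)\le k^{\theta-1}. \tag{5}$$

Both bounds in (3) converge to $\epsilon^m$. Hence, whenever a bound in (1) is not already exact, its counterpart in (3) is strictly tighter for large $k$. By (2), the factor in (3) is eventually smaller than that of every classifier bound.

The converse needs less than safety.

**Theorem 2.** *Fix $m\ge2$. Let $h_k$ be any kernels of order $k$ with $r(\eta)\le H_k(\eta)\le(1+\rho_k)r(\eta)$ for all $\eta$.*

*(a) If $h_k\ge0$, then $\liminf_k\rho_k\sqrt{k\ln k}\ge c_m$.*

*(b) If (5) holds for all i.i.d. labels, with a fixed $\theta>0$, then $\liminf_k\rho_k\sqrt{\theta k\ln k}\ge c_m$.*

So (3) is optimal for each $\theta\in(0,1)$, and under the variance limit (5) safety costs nothing to first order. Without a variance limit we obtain the following.

**Theorem 3.** *The optimal excess of a safe kernel satisfies*
$$\lim_{k\to\infty}\ \sup_{m\ge2}\ \Big|\sqrt{k\ln k}\;\rho^*_{k,m}-c_m\Big|=0 .$$

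Theorems 1, 2 and 3 are proved in Appendices B, C and D.

## IV. Learning the Bounds from Data

Assume that $k$ divides $n$; otherwise discard the last $n\bmod k$ observations. Partition the sample into blocks $B$ of size $k$ by any measurable rule that uses only the features. With the kernel of Theorem 1, define
$$\widehat U=\frac kn\sum_Bh_k\big((Y_i)_{i\in B}\big),\qquad \Omega=\frac kn\sum_B\max_{i,j\in B}\|\eta(X_i)-\eta(X_j)\|_\infty .$$

**Theorem 4.** *For every distribution and every such rule, there is a random variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le2k^\theta/n$ such that*
$$\epsilon^m+\xi\le\widehat U\le\epsilon^m+\xi+\rho_k+2\Omega .$$
*In particular, $\epsilon^m\le\widehat U+\sqrt{2k^\theta/(n\gamma)}$ with probability at least $1-\gamma$.*

A poor partition can therefore loosen the upper bound but cannot invalidate it. A single MST supplies a good partition: list its vertices in order of first visit by a depth-first tour, and cut the list into consecutive blocks. Break all ties by index.

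**Theorem 5.** *For fixed $k$ and $m$ and every distribution of $(X,Y)$, the MST blocks give $\widehat U\to U(h_k)$ almost surely.*

Both bounds in (3) are thus learned consistently. The finite-sample guarantee concerns the upper bound only. Because it holds for every $k$, the data may be used to choose $k$.

**Corollary 1.** *Let $X\in[0,1]^d$ and $\gamma\in(0,1)$. There is a statistic $\overline U$ such that, for every distribution, $\epsilon^m\le\overline U$ on an event of probability at least $1-\gamma$. If $\|\eta(x)-\eta(x')\|_\infty\le A|x-x'|^\alpha$ for some $\alpha\in(0,1]$, then on the same event*
$$\overline U-\epsilon^m\le C(A,\alpha,d,\gamma)\,(n\ln n)^{-\alpha/(2\alpha+d)}.$$
*The statistic does not depend on $A$ or $\alpha$, and the constant does not depend on $m$.*

This is of smaller order than the minimax excess risk $n^{-\alpha/(2\alpha+d)}$ of a trained classifier [20]. The results of this section are proved in Appendices E and F.

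## V. Conclusion

Blocks of $k$ labels reduce the factor two of the GHP bound to $1+(c_m+o(1))/\sqrt{k\ln k}$, and no safe kernel does better. The result is asymptotic in $k$. The threshold $k_0$ in our proof is very large, and we make no claim about numerical performance for small blocks. For $m\ge3$, the constant $c_m$ is characterized by an extremal problem but is not evaluated. Whether $c_m=2\beta_*$ for all $m$ is open.

## Appendix: Proofs of Main Theorems

We use two classical facts.

- *Paley–Wiener–Schwartz* [21, Thm. 7.3.1]. A tempered distribution has spectrum in the ball of radius $\sigma$ if and only if it extends to an entire function bounded by a polynomial in $|z|$ times $e^{\sigma|\operatorname{Im}z|}$.
- *Bernstein's inequalities* [22, Thms. 6.2.4, 11.1.2]. If $f$ is entire of exponential type at most $\sigma$ and $|f|\le M$ on $\mathbb R$, then $|f(t+iy)|\le Me^{\sigma|y|}$ and $|f'(t)|\le\sigma M$ for real $t,y$.

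We write $P$ for the orthogonal projection onto $\mathbf 1^\perp$.

### A. Proposition 1

Let $\Phi$ be the distribution function of an even Schwartz probability density with spectrum in $[-1,1]$. The normalized square of the Fourier transform of an even bump function on $[-\frac12,\frac12]$ is such a density. Then $\Phi$ has spectrum in $[-1,1]$, and $\Phi(-u)\le Cu^{-20}$ for $u>0$.

Let $T_j$ be the Chebyshev polynomial of degree $j=\lceil\frac14\sqrt s\ln(4s)\rceil$, and put
$$T(t)=T_j\Big(\frac{s+1-2t}{s-1}\Big)^2\Big/\,T_j\Big(\frac{s+1}{s-1}\Big)^2 .$$
Its degree is $D=2j$, and $T(0)=1$. Since $T_j(\frac{s+1}{s-1})\ge\frac12e^{2j/\sqrt s}$, we have $0\le T\le1/s$ on $[1,s]$.

For independent Bernoulli variables $\xi_a$ with means $\Phi(x_a/\sqrt D)$, define
$$A(x)=\mathbb E\,T\Big(\sum_{a=1}^s\xi_a\Big),\qquad B(x)=\prod_{a=1}^s\Phi\Big(\frac{s-x_a}{\sqrt s}\Big),\qquad Q=AB .$$
Because $\xi_a^2=\xi_a$, the function $A$ is a linear combination of products of at most $D$ distinct factors $\Phi(x_a/\sqrt D)$. So $A$ has spectrum in the unit ball, as does $B$. Hence $Q$ has spectrum in the ball of radius two.

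We have $0\le Q\le1$ and $0\le A-\mathbb P(\sum\xi_a=0)\le1/s$. Thus, for $u\ge0$,
$$\begin{aligned}
1-Q(x)&\le\min\{1,s\Phi(-u/\sqrt D)\}+s\Phi\big(-(s+u)/\sqrt s\big)&&\text{if }\max x=-u,\\
Q(x)&\le\Phi(-u/\sqrt D)+s^{-1}\Phi\big((s-u)/\sqrt s\big)&&\text{if }\max x=u.
\end{aligned}$$
The integrals of the right sides over $u\ge0$ total at most $C\sqrt D\,s^{1/20}+C\le Cs^{1/3}$. Consequently
$$F(x)=\int_{\mathbb R}\big[I\{t>0\}-Q(x-t\mathbf 1)\big]\,dt$$
is continuous and satisfies $|F(x)-\max x|\le Cs^{1/3}$ and $F(x+t\mathbf 1)=F(x)+t$.

The integrals truncated to $[-R,R]$ are bounded by $|\max x|+Cs^{1/3}$, so they converge to $F$ as tempered distributions. Thus $F$ has spectrum in the ball of radius two. Subtracting a constant from $2F(x/2)$ proves $b_s\le Cs^{1/3}$.

For $s=2$, put $u=(x_1-x_2)/\sqrt2$. The translation identity means that $F(x)=(x_1+x_2)/2+f(u)/\sqrt2$ for some $f$. The spectral condition means that $f$ has spectrum in $[-1,1]$, and $\max x$ corresponds to $f(u)=|u|$. The best one-sided error is twice the best two-sided error. Hence $b_2=\sqrt2\beta_*$ and $c_2=2\beta_*$.

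Finally, $\sqrt s\,b_s/(s-1)\to0$ while $c_2>0$, so $c_m$ is eventually constant. ∎

### B. Theorem 1

We first prove three lemmas. In them, $F(x)=F_1(\sigma x)/\sigma$ with $F_1\in\mathcal F_s(b)$ and $\sigma>0$. Write $\partial_v$ for the derivative along $v$.

**Lemma 1.** *There is $\Lambda\le C(1+b)$ such that, for $j\ge1$, real $v_i$ and $x$, and complex $z$,*
$$\|\partial_{v_1}\cdots\partial_{v_j}F\|_\infty\le\Lambda\sigma^{j-1}\prod_i|v_i|,\qquad |F(z)-F(x)|\le\frac{2\Lambda}{\sigma}e^{\sigma|z-x|}.$$

*Proof.* By scaling, take $\sigma=1$. By Paley–Wiener–Schwartz, the restrictions of $F$ and its derivatives to real lines, at unit speed, have spectrum in $[-1,1]$.

Fix a Schwartz function $\psi$ whose Fourier transform equals one near $[-1,1]$. For a unit vector $v$, put $f(t)=F(x+tv)$ and $\mu(t)=\max(x+tv)$. Then
$$f'=f*\psi'=(f-\mu)*\psi'+\mu'*\psi ,$$
so $|f'|\le b\|\psi'\|_1+\|\psi\|_1=:\Lambda$. Bernstein's inequalities give the higher derivatives. They also give $|F(x'+iy)-F(x')|\le\Lambda e^{|y|}$, by integrating the derivative along the line in direction $y$. Adding $|F(x')-F(x)|\le\Lambda|x'-x|$ finishes the proof. ∎

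**Lemma 2.** *For $v_1,\dots,v_K\in\mathbb R^s$ and $V=\sum_i|Pv_i|^2$,*
$$\Big|\prod_i(1+\partial_{v_i})F(0)-F\Big(\sum_iv_i\Big)\Big|\le\frac\Lambda\sigma\big(e^{\sigma^2V/2}-1\big).$$

*Proof.* Let $\mathsf T_v$ be translation by $v$. Taylor's formula gives $1+\partial_v=\mathsf T_v-\mathsf R_v$, where
$$\mathsf R_v=\int_0^1(1-t)\,\mathsf T_{tv}\,\partial_v^2\,dt .$$
Since $\partial_{\mathbf 1}F\equiv1$, we have $\partial_v^2F=\partial_{Pv}^2F$. Expand the product of these commuting operators. The term containing only translations is $F(\sum v_i)$. By Lemma 1, the term using $\mathsf R_{v_i}$ exactly for $i$ in a nonempty set $A$ has modulus at most
$$\frac\Lambda\sigma\prod_{i\in A}\frac{\sigma^2|Pv_i|^2}2 .$$
Sum over $A$. ∎

For a vector $N$ of nonnegative integers, define
$$F^\sharp(N)=\prod_{a=1}^s(1+\partial_a)^{N_a}F(0).$$
This is the classical unbiased estimator of $F$ at the mean of independent Poisson counts. Lemma 2 will control its bias for non-identical labels. The next lemma controls its size.

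**Lemma 3.** *There is an absolute constant $C_1$ such that, if $u\ge\sigma\sqrt{\max N}$ and $\min N\ge C_1s(1+u)$, then*
$$|F^\sharp(N)-F(N)|\le\frac{4\Lambda}\sigma\,e^{u^2/2+u\sqrt s}.$$

*Proof.* The difference equals $\prod_a\partial_a^{N_a}$ applied to $e^{\sum z_a}(F(z)-F(N))$ at $z=0$. Apply Cauchy's formula on the circles $z_a=N_ae^{i\phi_a}$. Put
$$R=\sum_aN_a(1-\cos\phi_a),\qquad \lambda=\frac u{u+\sqrt s}.$$
On these circles,
$$\sigma|z-N|\le u\sqrt{2R}\le\lambda R+\frac{u^2}{2\lambda}.$$
By Lemma 1, the modulus of the difference is at most
$$\frac{2\Lambda}\sigma e^{u^2/(2\lambda)}\prod_a\left[\frac{N_a!\,e^{N_a}}{N_a^{N_a}}\int_{-\pi}^\pi e^{-(1-\lambda)N_a(1-\cos\phi)}\frac{d\phi}{2\pi}\right].$$
Stirling's formula gives $j!\,e^j/j^j\le(1+C/j)\sqrt{2\pi j}$. Laplace's method gives
$$\int_{-\pi}^\pi e^{-t(1-\cos\phi)}\frac{d\phi}{2\pi}\le\frac{1+C/t}{\sqrt{2\pi t}}\qquad(t\ge1).$$
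Here $(1-\lambda)N_a\ge C_1s$. For large $C_1$, the product of the brackets is therefore at most $2(1-\lambda)^{-s/2}\le2e^{u\sqrt s/2}$. Finally, $u^2/(2\lambda)=u^2/2+u\sqrt s/2$. ∎

We now prove the theorem. All estimates below hold for $k\ge k_0(\theta)$, uniformly in $m$ and in the laws of the labels.

**Step 1: the kernel.** Put
$$L=\ln k,\qquad w=L^{-5},\qquad \ell=\lfloor wk\rfloor,\qquad K=k-\ell,$$
$$W=\sqrt{\theta L},\qquad \tau=\frac{k^{(1+\theta)/2}}L,\qquad \kappa=\frac2{\ell w^2}.$$
Permute the $k$ labels uniformly at random. The first $\ell$ form a *pilot*, with empirical distribution $\hat p$. Let $N$ be the count vector of the remaining $K$ *main* labels. Define $Z$ as follows.

*Case A: $\max\hat p<L^{-7/5}$.* With an absolute constant $C_0$ fixed in Step 3, set
$$Z=1-\frac{\max N}K+\frac{C_0L^{-21/40}}{\sqrt K}.$$

Otherwise let $S=\{a:\hat p_a\ge\max\hat p-4w\}$. Its size satisfies $s\le2L^{7/5}$. Write $N_S$ for the restriction of $N$ to $S$, and put $M=\max N_S$.

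*Case B: $s=1$.* Set $Z=1-M/K$.

*Case C: $s\ge2$.* Let $b=b_s+1/L$, fix $F_1\in\mathcal F_s(b)$, and rescale it to $F$ as in the lemmas, with
$$\omega=\frac{W^2}{W+4\sqrt s},\qquad \sigma=\omega\sqrt{s/K}.$$
Set
$$D=F^\sharp(N_S)-M,\qquad \widetilde F=M+D\,I\{|D|\le\tau\},\qquad Z=1-\frac{\widetilde F}K+\frac1{L\sqrt K}.$$

In all cases $-\frac12\le Z\le\frac32$. Let $g$ be the fraction of pairs among the $k$ labels that disagree. Define $h_k$ as the average of $Z+\kappa g$ over all permutations. It is symmetric and at most two. Its nonnegativity will follow from (4).

In Case C, Proposition 1 gives $b+\Lambda\le Cs^{1/3}\le CL^{7/15}$. Also $b_s/\sqrt s\le c_m(1-1/s)$ and
$$\frac1{\sigma\sqrt K}=\frac1{W\sqrt s}+\frac4{W^2}.$$
It follows that
$$\frac{b+\Lambda}\sigma\le\sqrt K,\qquad \frac b{\sigma K}\le\frac{c_m(1-1/s)+C_\theta L^{-1/30}}{W\sqrt K}. \tag{6}$$

**Step 2: the pilot.** We have
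$$k(k-1)(1-\mathbb Eg)=k^2|\bar\eta|^2-\sum_i|\eta^i|^2,\qquad k|\bar\eta|^2\le\sum_i|\eta^i|^2\le k .$$
Therefore
$$1-|\bar\eta|^2\le\mathbb Eg\le\frac k{k-1}(1-|\bar\eta|^2)\le4r(\bar\eta).$$
Since $\mathbb E\hat p=\bar\eta$,
$$\mathbb E|\hat p-\bar\eta|^2=\frac1\ell+\Big(1-\frac1\ell\Big)(1-\mathbb Eg)-|\bar\eta|^2\le\frac{\mathbb Eg}\ell .$$
In the same way, $\mathbb E|N/K-\bar\eta|^2\le1/K$. By Markov's inequality, the event $\mathcal G=\{|\hat p-\bar\eta|\le w\}$ satisfies
$$2\,\mathbb P(\mathcal G^c)\le\kappa\,\mathbb Eg\le4\kappa\,r(\bar\eta). \tag{7}$$

Write $\mathbb E'$ for expectation given the permutation and the pilot labels. The main labels remain independent under this conditioning. Let $q$ and $r'$ be the averages of $\eta^i$ and $r(\eta^i)$ over the main indices. By concavity, $J:=r(q)-r'\ge0$.

Always $\|q-\bar\eta\|_\infty\le\ell/k\le w$. Hence $\|\hat p-q\|_\infty\le2w$ on $\mathcal G$. On this event, in Cases B and C, the set $S$ contains all maximizers of $q$ and of $\bar\eta$. Moreover,
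$$q_a\ge\max q-8w,\quad q_a\ge L^{-7/5}-6w\quad(a\in S),\qquad \max q\le\frac1s+8w. \tag{8}$$

We claim that on $\mathcal G$,
$$r'\le\mathbb E'Z\le(1+\rho')r(q)+J,\qquad \rho'=\frac{c_m+C_\theta L^{-1/40}}{W\sqrt k}. \tag{9}$$
Steps 3–5 prove this claim and take place on $\mathcal G$.

**Step 3: Cases A and B.** In Case B, $\mathbb E'Z=r(q)$, so (9) holds.

In Case A, $\max q\le2L^{-7/5}$. Rosenthal's inequality for sums of independent Bernoulli variables gives
$$\sum_a\mathbb E'|N_a-Kq_a|^8\le C\sum_a\big[(Kq_a)^4+Kq_a\big]\le CK^4L^{-21/5}.$$
Hence $\mathbb E'\|N-Kq\|_\infty\le C_0\sqrt K L^{-21/40}$, which fixes $C_0$. Also $\mathbb E'\max N\ge K\max q$. Thus
$$r(q)\le\mathbb E'Z\le r(q)+C_0L^{-21/40}/\sqrt K .$$
Since $r(q)\ge1/2$, (9) follows.

**Step 4: the truncation in Case C.** Apply Lemma 2 to the indicator vectors of the main labels, restricted to $S$. For these vectors $\sigma^2V\le\omega^2s\le2L^{12/5}$. With (6), this gives $|D|\le e^{L^3}$ for every outcome.

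By Hoeffding's inequality, outside an event of conditional probability at most $2se^{-2w^2K}$, we have $|N_a-Kq_a|\le wK$ for all $a\in S$. Then (8) gives
$$K/L^2\le N_a\le K(1/s+9w),$$
so Lemma 3 applies with $u=\omega\sqrt{1+9sw}$. Since $\omega\le W$ and $\omega\sqrt s\ge W/2$,
$$\frac{\omega^2}2+\omega\sqrt s\le\frac{\omega(W+4\sqrt s)}2-\omega\sqrt s\le\frac{W^2-W}2 .$$
As $swL\to0$, it follows that $u^2/2+u\sqrt s\le(W^2-W)/2+1$. Lemma 3 and (6) now give
$$|D|\le\sqrt K\big(1+4e\,k^{\theta/2}e^{-W/2}\big)\le\tau .$$
Truncation therefore occurs only on the exceptional event, and
$$|\mathbb E'\widetilde F-\mathbb E'F^\sharp(N_S)|\le2s\,e^{L^3-2w^2K}\le1. \tag{10}$$

**Step 5: unequal posteriors in Case C.** Put $x=Kq_S$, so that $\max x=K\max q$. We show that
$$|\mathbb E'\widetilde F-F(x)|\le KJ+\sqrt K/L. \tag{11}$$
This is the reason for safety: any bias caused by unequal posteriors is covered by the Jensen gap $J$ that they create.

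First suppose $KJ\ge3\tau$. Since $\mathbb E'|N-Kq|^2\le K$, the left side of (11) is at most
$$\tau+\sqrt K+b/\sigma\le3\tau\le KJ .$$

Now suppose $KJ<3\tau$. Then $J\le w$, because $\theta<1$. For each main index $i$, let $v_i$ be the restriction of $\eta^i$ to $S$. Independence gives
$$\mathbb E'F^\sharp(N_S)=\prod_i(1+\partial_{v_i})F(0).$$
Furthermore,
$$|Pv_i|^2\le|v_i-(\max\eta^i)\mathbf 1|^2\le\sum_{a\in S}(\max\eta^i-\eta^i_a).$$
Summing over $i$ and using (8), we obtain
$$V\le K\sum_{a\in S}(J+\max q-q_a)\le9Ksw .$$
Thus $\sigma^2V\le9Ls^2w\le36L^{-6/5}\le1$. By Lemma 2,
$$|\mathbb E'F^\sharp(N_S)-F(x)|\le\Lambda\sigma V\le Cs^{11/6}L^{-9/2}\sqrt K\le CL^{-29/15}\sqrt K .$$
Together with (10), this proves (11).

Since $K\max q-b/\sigma\le F(x)\le K\max q$, (11) yields
$$r(q)-J\le\mathbb E'Z\le r(q)+J+\frac b{\sigma K}+\frac2{L\sqrt K}.$$
The left side equals $r'$. By (8), $1-1/s\le r(q)+8w$, and in particular $r(q)\ge1/3$. Now (6) and $K=k(1+O(w))$ give (9).

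**Step 6: mean and variance.** By (9) and the range of $Z$,
$$r'-2I\{\mathcal G^c\}\le\mathbb E'Z\le(2+\rho')r(q)-r'+2I\{\mathcal G^c\}.$$
We have $\mathbb Er'=\bar r$ and, by concavity, $\mathbb Er(q)\le r(\bar\eta)$. Take expectations, add $\kappa\mathbb Eg$, and use (7). The result is
$$\bar r\le H_k(\eta^1,\dots,\eta^k)\le(2+\rho'+8\kappa)\,r(\bar\eta)-\bar r .$$
Since $\kappa=O(L^{15}/k)$, this is (4). Setting every $\eta^i=\eta(X)$ and integrating gives (3).

On $\mathcal G$, all three cases satisfy
$$|Z-r(\bar\eta)|\le|N/K-\bar\eta|+2\tau/K .$$
In Cases B and C this uses the fact that $S$ contains a maximizer of $\bar\eta$. Also $\mathbb P(\mathcal G^c)\le\kappa/2$. By Jensen's inequality,
$$\operatorname{Var}h_k\le\mathbb E\big(Z+\kappa g-r(\bar\eta)\big)^2\le C\Big(\frac1K+\frac{\tau^2}{K^2}+\kappa\Big)\le k^{\theta-1}.$$
This proves (5). ∎

### C. Theorem 2

Put $L=\ln k$, and set $\theta=1$ in case (a). Suppose that $\rho_k\sqrt{\theta kL}\le c<\infty$ along a subsequence, to which we restrict attention. Fix $2\le s\le m$ and let $b=c(s-1)/\sqrt s$. It suffices to construct a member of $\mathcal F_s(b)$, because then $c\ge\sqrt s\,b_s/(s-1)$.

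**Step 1: growth at complex arguments.** Restrict the labels to $[s]$, and extend $H_k$ to the homogeneous polynomial
$$H_k(z)=\sum_{a\in[s]^k}h_k(a)\prod_jz_{a_j}.$$
For large $k$, it lies between zero and two on the simplex. Let $\eta$ be an interior point of the simplex, let $y\in\mathbf 1^\perp$ be real, and put $\chi=\sum_ay_a^2/\eta_a$. We claim that
$$|H_k(\eta+iy)-H_k(\eta)|\le4k^{(\theta-1)/2}e^{k\chi/2}. \tag{12}$$

In case (a), nonnegativity and homogeneity give
$$|H_k(\eta+iy)|\le2\Big(\sum_a|\eta_a+iy_a|\Big)^k\le2(1+\chi/2)^k,$$
which implies (12). In case (b), the difference in (12) equals
$$\mathbb E\Big[\big(h_k-H_k(\eta)\big)\prod_j\big(1+iy_{Y_j}/\eta_{Y_j}\big)\Big]$$
for i.i.d. labels with law $\eta$. By Cauchy–Schwarz, its modulus is at most $k^{(\theta-1)/2}(1+\chi)^{k/2}$.

**Step 2: rescaling at an $s$-way tie.** Let $\lambda=\sqrt{s\theta kL}$. On the complexification of $\mathbf 1^\perp$, define
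$$G_k(z)=\lambda\big[1-1/s-H_k(\mathbf 1/s+z/\lambda)\big].$$
For real $x$ with $|x|\le2L^3$, the hypothesis and $r\le1-1/s$ give
$$\max x-b\le G_k(x)\le\max x. \tag{13}$$
For such $x$ and real $v$ with $|v|\le\theta L$, apply (12) with $\eta=\mathbf 1/s+x/\lambda$ and $y=v/\lambda$. Here $k\chi=(1+o(1))|v|^2/(\theta L)$. Hence, uniformly in $x$ and $v$,
$$|G_k(x+iv)|\le e^{(1+o(1))\theta L}. \tag{14}$$

**Step 3: the limit has exponential type one.** Fix $\varepsilon>0$. For real $x,v\in\mathbf 1^\perp$ with $|x|\le L$ and $|v|=1$, consider
$$f(\zeta)=\frac{G_k(x+\zeta v)}{\zeta+i(1+|x|)}\exp\big(i(1+\varepsilon)\zeta-\zeta^2/L^4\big)$$
on the rectangle $|\operatorname{Re}\zeta|\le L^3$, $0\le\operatorname{Im}\zeta\le\theta L$. For large $k$, uniformly in $x$ and $v$:

- on the bottom side, (13) gives $|f|\le2+b$;
- on the top side, (14) gives $|f|\le e^{-(\varepsilon-o(1))\theta L}\le1$;
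- on the vertical sides, (14) gives $|f|\le e^{O(L)-L^2}\le1$.

The maximum principle, applied at $\zeta=it$, yields
$$|G_k(x+itv)|\le(2+b)(1+|x|+t)\,e^{(1+\varepsilon)t},\qquad0\le t\le\theta L .$$
By Montel's theorem, a subsequence of $G_k$ converges locally uniformly to an entire function $G$. Since $\varepsilon$ was arbitrary,
$$|G(z)|\le(2+b)(1+2|z|)\,e^{|\operatorname{Im}z|}.$$
Also $G$ satisfies (13) for all real $x\in\mathbf 1^\perp$. By Paley–Wiener–Schwartz,
$$F(x)=G(Px)+\frac1s\sum_ax_a$$
belongs to $\mathcal F_s(b)$. ∎

### D. Theorem 3

The constants $c_m$ are bounded by Proposition 1. Theorem 1, with $\theta$ arbitrarily close to one, therefore gives the upper estimate uniformly in $m$.

Safe kernels are nonnegative, so Theorem 2(a) gives the lower estimate for each of the finitely many $m\le m_0$. For $m>m_0$, restricting a kernel to $[m_0]^k$ shows that $\rho^*_{k,m}\ge\rho^*_{k,m_0}$, while $c_m=c_{m_0}$. ∎

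### E. Theorem 4 and Corollary 1

Let $\mathbf X=(X_1,\dots,X_n)$ and
$$\xi=\big(\widehat U-\mathbb E[\widehat U\mid\mathbf X]\big)+\Big(\frac1n\sum_ir(\eta(X_i))-\epsilon^m\Big).$$
Given $\mathbf X$, the blocks are fixed and the labels are independent. By (5), the first term has variance at most $k^\theta/n$. The second is uncorrelated with it and has variance at most $1/n$.

Now sum (4) over the blocks, and use that $r$ is 1-Lipschitz for $\|\cdot\|_\infty$. This gives the two inequalities of Theorem 4. The confidence bound follows from Chebyshev's inequality.

For the corollary, take $\theta=1/4$. We may assume that $n$ is large, setting $\overline U=1$ otherwise. Let $\Gamma:[0,1]\to[0,1]^d$ be the Hilbert curve, which is surjective and Hölder continuous with exponent $1/d$.

For each power of two $k\in[k_0,n^{2/3}]$, sort the first $k\lfloor n/k\rfloor$ features by their least preimage under $\Gamma$. Cut them into consecutive blocks, and denote the resulting quantities by $\widehat U_k$, $\xi_k$ and $\Omega_k$. Put
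$$\overline U=\min_k\widehat U_k+t_n,\qquad t_n=2n^{-5/12}\sqrt{(\log_2n)/\gamma}.$$
We have $\mathbb E\xi_k^2\le4n^{-5/6}$. So, with probability at least $1-\gamma$, all $|\xi_k|\le t_n$. On this event,
$$0\le\overline U-\epsilon^m\le2t_n+\min_k(\rho_k+2\Omega_k).$$
The parameter intervals spanned by the blocks have total length at most one. Under the Hölder condition, concavity therefore gives $\Omega_k\le C(d)A(k/n)^{\alpha/d}$. Taking $k$ of order $n^{2\alpha/(2\alpha+d)}(\ln n)^{-d/(2\alpha+d)}$ gives the stated rate. The term $t_n$ is of smaller order, since $\alpha/(2\alpha+d)\le1/3$. ∎

### F. Theorem 5

Fix $t>0$, and partition the feature space into countably many Borel cells of diameter at most $t$. Let $M_n$ be the number of occupied cells. For every $j$, it is at most $j$ plus the number of observations outside the first $j$ cells. The strong law therefore gives $M_n=o(n)$ almost surely. By Kruskal's algorithm, the MST has fewer than $M_n$ edges longer than $t$.

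The depth-first tour crosses each edge twice, and the blocks occupy disjoint stretches of the tour. At most $2M_n$ stretches contain an edge longer than $t$. At most $2n\sqrt t$ stretches have more than $t^{-1/2}$ steps. Every other block has diameter at most $\sqrt t$. Letting $t\downarrow0$ along a sequence shows that
$$\frac kn\sum_B\min\{1,\operatorname{diam}B\}\to0\qquad\text{almost surely.}$$

For an $\mathbb R^m$-valued function $\psi$ of the feature, put
$$\Xi_n(\psi)=\frac1n\sum_B\sum_{i,j\in B}\|\psi(X_i)-\psi(X_j)\|_1 .$$
The preceding limit gives $\Xi_n(\psi)\to0$ for bounded Lipschitz $\psi$. Such functions are dense in $L^1$ of the law of $X$, and
$$\Xi_n(\eta)\le\Xi_n(\psi)+\frac{2k}n\sum_i\|\eta(X_i)-\psi(X_i)\|_1 .$$
The strong law now gives $\Xi_n(\eta)\to0$ almost surely.

Since $H_k$ is multilinear and $|h_k|\le2$,
$$\Big|\mathbb E[\widehat U\mid\mathbf X]-\frac1n\sum_iH_k(\eta(X_i))\Big|\le2\,\Xi_n(\eta).$$
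The average on the left tends to $U(h_k)$ almost surely. Finally, Hoeffding's inequality given $\mathbf X$ and the Borel–Cantelli lemma show that $\widehat U-\mathbb E[\widehat U\mid\mathbf X]\to0$ almost surely. ∎

## References

[1] S. Yasaei Sekeh, B. Oselio and A. O. Hero, "Learning to bound the multi-class Bayes error," arXiv:1811.06419, 2018.

[2] V. Berisha, A. Wisler, A. O. Hero and A. Spanias, "Empirically estimable classification bounds based on a nonparametric divergence measure," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[3] N. Henze and M. D. Penrose, "On the multivariate runs test," *Ann. Statist.*, vol. 27, 1999.

[4] T. Cover and P. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[5] L. Devroye, "On the asymptotic probability of error in nonparametric discrimination," *Ann. Statist.*, vol. 9, 1981.

[6] H. Avi-Itzhak and T. Diep, "Arbitrarily tight upper and lower bounds on the Bayesian probability of error," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 18, 1996.

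[7] A. Wisler, V. Berisha, A. Spanias and A. O. Hero, "Direct estimation of density functionals using a polynomial basis," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[8] M. Noshad, L. Xu and A. Hero, "Learning to benchmark: Determining best achievable misclassification error from training data," arXiv:1909.07192, 2019.

[9] A. Antos, L. Devroye and L. Györfi, "Lower bounds for Bayes error estimation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 21, 1999.

[10] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[11] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[12] J. Jiao, Y. Han and T. Weissman, "Minimax estimation of the $L_1$ distance," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

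[13] R. K. Vinayak, W. Kong, G. Valiant and S. Kakade, "Maximum likelihood estimation for learning populations of parameters," *Proc. ICML*, 2019.

[14] Z. Zhang and A. A. Amini, "Two sample sizes in test-time LLM ensembling: Buffered ERM and minimax theory," arXiv:2610.21363, 2026.

[15] W. Lin, R. He, P. Liang and J. Chen, "Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates," arXiv:2612.48663, 2026.

[16] O. Holtz, F. Nazarov and Y. Peres, "New coins from old, smoothly," *Constr. Approx.*, vol. 33, 2011.

[17] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, vol. 4, 1994.

[18] D. S. Lubinsky, "On the Bernstein constants of polynomial approximation," *Constr. Approx.*, vol. 25, 2007.

[19] R. S. Varga and A. J. Carpenter, "On the Bernstein conjecture in approximation theory," *Constr. Approx.*, vol. 1, 1985.

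[20] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Ann. Statist.*, vol. 35, 2007.

[21] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[22] R. P. Boas, *Entire Functions*. Academic Press, 1954.
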